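# Optimal sample size for estimating the number of states in Gaussian linear AR with Markov regime

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many observations are needed to find the number of states of a Gaussian linear autoregressive process with Markov regime (AR-MR). Let $\varepsilon$ be the largest distance between the parameters of two regimes. For every number of states $m$ and almost every transition matrix, a sample of size of order $\varepsilon^{-8}$ suffices. The exponent 8 is optimal for every $m\ge3$, whereas independent regimes require an exponent of at least $4m-4$. Penalized maximum likelihood attains the optimal size up to a logarithm, with no prior bound on $m$. Away from finitely many resonant slopes, the regimes themselves can be estimated at the rate $n^{-1/10}$ without any separation, and this rate is optimal for every $m\ge6$.

## 1. Introduction

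The purpose of this paper is to find the sample size at which the number of states of an AR-MR process can be recovered. We show that, for a generic hidden chain, the exponent governing this size does not grow with the number of states.

AR-MR processes have been a standard tool since Hamilton [10], and the choice of the number of states is their basic model selection problem. For hidden Markov models (HMM), consistent estimators that need no prior bound were given by Gassiat and Boucheron [7], Chambaz *et al.* [4] and Lehéricy [15]. Gassiat and van Handel [8] found the minimal penalty for mixtures. Ríos and Rodríguez [19], whose work is our starting point, studied penalized maximum likelihood for Gaussian AR-MR. They exclude underestimation through the positivity of the Kullback–Leibler distance from the true process to the smaller models. This says nothing about the size of that distance, which is what decides whether a given sample is long enough.

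For independent regimes the answer is discouraging. Heinrich and Kahn [11] and Wu and Yang [21] showed that a location mixture with $m$ components can be estimated only at the rate $n^{-1/(4m-2)}$. The same matching of moments shows that $m$ components at mutual distances of order $\varepsilon$ cannot be told from $m-1$ unless $n\gtrsim\varepsilon^{-(4m-4)}$.

Less is known under Markov dependence. Cho and White [5], Carrasco *et al.* [3] and Kasahara and Shimotsu [14] studied tests for one additional regime, and nonstandard local rates already appear there. Abraham *et al.* [1] found sharp sample sizes for learning an HMM with two states. Pham *et al.* [18] recently studied Gaussian HMM with a known common covariance, where the sensitivity of recovery depends on the number of nearby centers as well as on their separation. Spectral bounds such as those of [15] involve the smallest singular value of a moment matrix, which degenerates as the regimes approach each other.

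We let slope, intercept and variance all switch. For almost every transition matrix, the states can be counted as soon as *some* two regimes differ by much more than $n^{-1/8}$; the others may even coincide (Theorems 4.1 and 4.2). This is sharp: below that threshold there are processes with $m$ states that cannot be told from processes with two. They arise from a resonance between the slope and an eigenvalue of the hidden chain, and so are specific to autoregression. We also find the rate $n^{-1/10}$ for the regime parameters (Theorem 4.3). Only the exponents are free of $m$. The constants depend on $m$ and on the transition matrix, and are not explicit.

We use several known ideas. Counting states by the rank of a Hankel matrix goes back to Gilbert [9]; see Huang *et al.* [13] for generic HMM, and Hu and Shum [12] for the device of fixing the observed coordinate. Zhang and Stine [22] showed how eigenvalues of the chain and autoregressive roots enter the autocovariances together. That weak signals are governed by the first informative moment is familiar from [17, 21, 2]. The new ingredient is Theorem 3.1, which is uniform over all the ways in which regimes can merge.

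## 2. Definitions and preliminary remarks

We consider the process

$$Y_n=\alpha_{X_n}Y_{n-1}+b_{X_n}+\sqrt{v_{X_n}}\,e_n,\qquad Y_0=0,$$

under the following assumptions.

**S1** $\{X_n\}_{n\ge0}$ is a Markov chain on $\{1,\dots,m\}$ with initial law $\nu$ and transition matrix $A=[a_{xx'}]$.

**S2** The $e_n$ are i.i.d. $\mathcal N(0,1)$ and independent of the chain.

**S3** Each regime $\eta_x=(\alpha_x,b_x,v_x)$ lies in $\Theta=[-\rho,\rho]\times[-\bar b,\bar b]\times[v_-,v_+]$, where $0<\rho<1$, $\bar b>0$ and $0<v_-<v_+$.

The bound on the slopes is stronger than the average stability assumed in [19]. Let $\Psi_m$ be the set of all $\psi=(\nu,A,\eta)$, with no restriction on $\nu$ or $A$. The corresponding families of laws are nested.

**Notation**

- The *spread* of $\psi$ is $\varepsilon(\psi)=\max_{x,x'}|\eta_x-\eta_{x'}|$.
- For $\psi,\psi'\in\Psi_m$ we put $d(\psi,\psi')=\min_\tau\max_x|\eta_x-\eta'_{\tau(x)}|$, where $\tau$ ranges over permutations.
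- Products, quotients and functions of vectors are entrywise, and we write $\circ$ where this needs emphasis. Inside matrix products, a vector of regime parameters stands for its diagonal matrix.
- Given a matrix with simple eigenvalues $\lambda_0,\dots,\lambda_{m-1}$, we write $r_i,l_i$ for its right and left eigenvectors, with $l_ir_j=\delta_{ij}$. We put $M_{ij}=l_iMr_j$ for a matrix $M$, and $u_{ij}=\sum_xl_i(x)u(x)r_j(x)$ for a vector $u$. For a transition matrix, $\lambda_0=1$, $r_0=\mathbf 1$, and $l_0=\pi$ is the invariant law.

For $m\ge2$, let $\mathcal G_m$ be the set of transition matrices with positive entries and simple nonzero eigenvalues that satisfy the following conditions.

**G1** The ratios $\lambda_j/\lambda_i$, $i\ne j$, are distinct, and the square or cube of such a ratio is never such a ratio.

**G2** For every nonconstant $u\in\mathbb C^m$, at most $m-2$ of the numbers $u_{ij}$, $i\ne j$, vanish.

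**G3** For $j\ne k$, the vectors $(r_j/r_k)^2$ and $(r_j/r_k)^3$ have no zero coordinate in the basis $(r_i/r_k)_i$. The same holds with $l$ in place of $r$.

**G4** If $m\ge6$, no difference of two distinct coordinate vectors is a linear combination of four of the vectors $l_i\circ r_j$, $i\ne j$.

Applied to coordinate vectors, G2 shows that eigenvectors have no zero entries, so G3 makes sense. A direct check shows that $\mathcal G_2$ consists of the positive matrices with $\lambda_1\ne0$ and $\pi\ne(1/2,1/2)$.

**Lemma 2.1.** *The set $\mathcal G_m$ is open and has full Lebesgue measure among transition matrices.*

A slope $\alpha$ is *resonant* for $A$ if $\alpha$ or $\alpha^2$ equals $\lambda_j/\lambda_i$ for some $i\ne j$. A *nonresonant class* is a compact set $\mathcal C\subset\mathcal G_m\times\Theta^m$ containing no point at which all regimes coincide and their common slope is resonant. We write $\psi\in\mathcal C$ when $(A,\eta)\in\mathcal C$, whatever $\nu$ is.

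## 3. The likelihood function

For $\zeta=(\alpha,b,v)$, let $g_\zeta(y,\cdot)$ be the density of $\mathcal N(\alpha y+b,v)$. Put $K(y,y')=A\operatorname{diag}(g_{\eta_x}(y,y'))$. The density of $n$ observations started from $y$ is

$$p_\psi(y_1^n\mid y)=\nu K(y,y_1)K(y_1,y_2)\cdots K(y_{n-1},y_n)\mathbf 1. \tag{3.1}$$

We omit $y$ when $y=0$. The conditional density of a block given the past has the same form, with $\nu$ replaced by the filter. Let $\Delta_y(\psi,\psi')$ be the $L^1$ distance between $p_\psi(y_1^L\mid y)$ and $p_{\psi'}(y_1^L\mid y)$.

**Theorem 3.1.** *Let $m\ge2$, let $L$ be large enough in terms of $m$ alone, and let $\bar y>0$.*

*(a) For each compact $\mathcal K\subset\mathcal G_m$ there is $c>0$ such that*

$$\Delta_y(\psi,\psi')\ge c\,\varepsilon(\psi)^4$$

*for all $|y|\le\bar y$, all $\psi\in\Psi_m$ with $A\in\mathcal K$, and all $\psi'\in\Psi_{m-1}$.*

*(b) For each nonresonant class $\mathcal C$ there is $c>0$ such that $\Delta_y(\psi,\psi')\ge c\,d(\psi,\psi')^5$ for all $|y|\le\bar y$ and $\psi,\psi'\in\mathcal C$.*

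Part (a) allows resonant slopes. We need two further lemmas. For a function $F$ on $\mathbb R^\ell$ and an integer $s$, put

$$\|F\|_{\mathcal H}^2=\sum_{|\gamma|\le s}\int(1+|z|^2)^\ell|\partial^\gamma F(z)|^2dz.$$

Let $\|F\|_*$ be the norm of the Fourier transform of $F$ in $L^2$ of the standard Gaussian measure. This norm also makes sense for signed measures, and $\|F\|_*\le\|F\|_1\le C\|F\|_{\mathcal H}$. When $A$ is positive, $\bar p_\psi$ denotes the density of a block of the stationary process.

**Lemma 3.1.** *Fix $\ell,s,m,m',\bar y$ and $a_0>0$. There is $C$ such that $\|F\|_{\mathcal H}\le C\|F\|_*$ for all $\psi\in\Psi_m$ and $\psi'\in\Psi_{m'}$, in each of two cases:*

1. *$F=p_\psi(\cdot\mid y)-p_{\psi'}(\cdot\mid y)$ and $|y|\le\bar y$;*
2. *$F=\bar p_\psi-\bar p_{\psi'}$ and all transition probabilities are at least $a_0$.*

**Lemma 3.2.** *Let $\psi_t\in\Psi_m$ and $\psi'_t\in\Psi_{m'}$ have fixed positive transition matrices, stationary initial laws, and regimes that are smooth in $t$ near $0$. Let $r\ge1$ be an integer. Suppose that $p_{\psi_t}(y_1^n)-p_{\psi'_t}(y_1^n)=O(t^r)$ for each fixed $n$ and $y_1^n$. Then the Kullback–Leibler divergence between the laws of $Y_1^n$ satisfies $\mathrm{KL}_n(\psi_t,\psi'_t)\le Cnt^{2r}$ for all $n$ and all small $t$.*

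The first lemma is a Bernstein-type inequality for analytic families, in the spirit of [20]. The second uses forgetting of the filter, as in [6].

## 4. Penalized estimation and the optimal sample size

Define the penalized maximum likelihood estimator, with ties broken downwards, by

$$\widehat m(n)=\operatorname*{argmin}_{k\ge1}\Big\{-\sup_{\psi\in\Psi_k}\log p_\psi(Y_1^n)+3k^3\log n\Big\},\qquad n\ge2 .$$

**Theorem 4.1.** *For every $m\ge1$ and $\psi\in\Psi_m$ we have $\mathbb P_\psi(\widehat m(n)>m)\le Cn^{-2}$, where $C$ depends only on $\Theta$. If $m\ge2$ and $\mathcal K\subset\mathcal G_m$ is compact, there are $c,C>0$ such that*

$$\mathbb P_\psi(\widehat m(n)<m)\le Cn^{C}\exp\{-cn\,\varepsilon(\psi)^8\}$$

*for all $\psi\in\Psi_m$ with $A\in\mathcal K$.*

Thus $\widehat m(n)$ is correct with probability $1-O(n^{-2})$, uniformly over spreads at least $C'(\log n/n)^{1/8}$. It uses no knowledge of $m$, $\mathcal K$ or the spread.

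To state the exact threshold, fix $M\ge3$ and compact sets $\mathcal K_m\subset\mathcal G_m$ for $2\le m\le M$. Let $\mathcal P(\varepsilon)$ consist of $\Psi_1$ and of all $\psi\in\Psi_m$, $2\le m\le M$, with $A\in\mathcal K_m$ and $\varepsilon(\psi)\ge\varepsilon$. Write $m(\psi)$ for the number of states, and put

$$\mathcal R_n(\varepsilon)=\inf_{\widetilde m}\sup_{\psi\in\mathcal P(\varepsilon)}\mathbb P_\psi\big(\widetilde m(Y_1^n)\ne m(\psi)\big).$$

**Theorem 4.2.** *We have $\mathcal R_n(\varepsilon)\le C/(n\varepsilon^8)$. Suppose also that some $A\in\mathcal K_m$ and $A'\in\mathcal K_{m'}$, with $m\ne m'$, share a real eigenvalue $\lambda\in(-\rho,\rho)$. Then, for all small $\varepsilon$,*

$$\mathcal R_n(\varepsilon)\ge\tfrac14\exp(-Cn\varepsilon^8).$$

*In that case $\mathcal R_n(\varepsilon_n)\to0$ if and only if $n\varepsilon_n^8\to\infty$.*

**Remark.** Every $A\in\mathcal G_m$, $m\ge3$, with a real eigenvalue $\lambda\in(-\rho,\rho)$ has such a partner in $\mathcal G_2$. Take $A'=\lambda I+(1-\lambda)\mathbf 1\pi'$, with $\pi'$ close to but different from $(1/2,1/2)$. These matrices $A$ form a nonempty open set. For even $m$, any given $A\in\mathcal G_m$ belongs to it once $\rho$ is close enough to 1. We do not claim that 8 is optimal for the remaining matrices.

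**Theorem 4.3.** *For each nonresonant class $\mathcal C$ there is an estimator $\widetilde\psi$ with*

$$\sup_{\psi\in\mathcal C}\mathbb E_\psi\,d(\widetilde\psi,\psi)\le Cn^{-1/10}.$$

*If $m\ge6$ and $\mathcal C$ has an interior point at which all regimes coincide, then the left side is at least $cn^{-1/10}$ for every estimator.*

Genericity cannot be dropped, or replaced by invertibility of $A$. The usual moment matching gives the following.

**Proposition 4.1.** *Let $A=\theta I+(1-\theta)\mathbf 1\pi$, with $0\le\theta<1$, $\pi>0$ and $m\ge2$. Let $\psi_t$ have initial law $\pi$ and regimes $(\alpha,tu_x,v)$, where the $u_x$ are distinct. For small $t$ there is $\psi'_t\in\Psi_{m-1}$ with $\mathrm{KL}_n(\psi_t,\psi'_t)\le Cnt^{4m-4}$.*

## 5. Proofs

**Proof of Lemma 2.1.**

Openness is clear. G1 asks that finitely many pairs of distinct Laurent monomials in $\lambda_1,\dots,\lambda_{m-1}$ take different values, so it holds generically. The other conditions concern the matrix $R\in GL_m(\mathbb C)$ with columns $r_j$, whose inverse has rows $l_i$. They are invariant under rescaling of rows and columns. We show that each holds on a nonempty Zariski open set.

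*G2.* The vectors $l_i\circ r_j$, $i\ne j$, have sum zero, and G2 says that any $m-1$ of them are independent. Suppose that a set $E$ of at most $m-1$ pairs is dependent for all $R$, and take $E$ minimal. For generic $R$ there is a unique relation $\sum_{(i,j)\in E}Z_{ji}\,l_i\circ r_j=0$ with one prescribed coefficient equal to 1. The resulting matrix $Z=Z(R)$ is rational in $R$ and is unchanged by permutations of the rows of $R$. The relation says that $RZR^{-1}$ has zero diagonal.

The vectors indexed by $E$ have rank at most $m-2$. Hence some nonconstant $u$ has $u_{ij}=0$ on $E$. Put $U=R^{-1}\operatorname{diag}(u)R$ and $R_t=Re^{tN}$. Differentiating $\operatorname{tr}(\operatorname{diag}(u)R_tZ(R_t)R_t^{-1})=0$ gives

$$\operatorname{tr}(U[N,Z])+\operatorname{tr}(U\dot Z)=0.$$

The second term vanishes by the choice of $u$. Since $N$ is arbitrary, $Z$ commutes with $U$. So $RZR^{-1}$ commutes with $\operatorname{diag}(u)$, and has a zero off-diagonal entry. As $GL_m$ is irreducible, one fixed off-diagonal entry vanishes identically. By permuting rows, they all do. Thus $Z=0$, a contradiction.

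*G3.* Each coordinate in question is rational in $R$, so one nonzero example suffices. Take $r_k=\mathbf 1$. If $r_j$ takes exactly the values 1 and 2, then $r_j^2=3r_j-2$ and $r_j^3=7r_j-6$. This settles the coordinates $j$ and $k$. For another coordinate $i$, let $r_j$ have distinct positive entries and take $r_i=r_j^2$, or $r_i=r_j^3$. The statement for $l$ follows by passing to the inverse transpose.

*G4.* If four given vectors $l_i\circ r_j$ generically spanned one difference of coordinate vectors, then by permuting rows they would span all such differences. This is impossible when $m-1>4$.

Finally, normalize $r_0=\mathbf 1$ and $\lambda_0=1$. The pairs $(R,\lambda)$ then form a variety of dimension $m(m-1)+m-1$. The bad pairs form a subset of smaller dimension, invariant under the $m-1$ rescalings of columns. Their image under $(R,\lambda)\mapsto R\operatorname{diag}(\lambda)R^{-1}$ therefore has dimension less than $m(m-1)$. So it lies in a proper algebraic subset of $\{A:A\mathbf 1=\mathbf 1\}$, as do the matrices with a zero or multiple eigenvalue. The real points of such a subset form a null set. □

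**Proof of Lemma 3.1.**

We first show that $F$ is an analytic $\mathcal H$-valued function of the parameters, on a neighborhood of their compact range. A Gaussian density is a holomorphic $\mathcal H$-valued function of its mean and covariance near any real nondegenerate pair. This settles case 1, where $F$ is a difference of finite Gaussian mixtures.

In case 2, let $\bar p^{(N)}$ be the block density when the chain is stationary and $Y$ is started from zero $N$ steps earlier. It is a Gaussian mixture indexed by hidden paths. Let the parameters be complex, within $\delta$ of their real range, with $A\mathbf 1=\mathbf 1$. The weights have total modulus at most $C(1+C\delta)^N$. The means and covariances stay within $C\delta$ of a fixed compact set of real nondegenerate pairs. They change by $O((\rho+\delta)^N)$ when a path is extended one step into the past. Since $\pi A=\pi$,

$$\|\bar p^{(N+1)}-\bar p^{(N)}\|_{\mathcal H}\le C(1+C\delta)^N(\rho+\delta)^N.$$

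For small $\delta$ this is summable, so the limit is holomorphic.

Suppose now that the inequality fails, and write $\vartheta$ for the parameters. The semianalytic set

$$S=\{(\vartheta,h):\|F_\vartheta\|_*^2<h\|F_\vartheta\|_{\mathcal H}^2\}$$

then has a limit point with $h=0$. The curve selection lemma (see [16]) states that every point in the closure of a semianalytic set is the value at $t=0$ of an analytic arc lying in the set for small $t>0$. Along such an arc in $S$, we have $F=t^rG+O(t^{r+1})$ in $\mathcal H$ with $G\ne0$. Hence $\|F\|_*/\|F\|_{\mathcal H}\to\|G\|_*/\|G\|_{\mathcal H}>0$. This contradicts $h\to0$. □

**Proof of Theorem 3.1.**

Suppose there is a sequence of triples $(\psi,\psi',y)$ with $\Delta/\varepsilon^4\to0$ in case (a), or $\Delta/d^5\to0$ in case (b). Here $\varepsilon=\varepsilon(\psi)$, and in case (b) we may assume $\varepsilon(\psi')\le\varepsilon$. We omit the index of the sequence and pass to subsequences freely. In particular, the triples converge. Primes mark objects attached to $\psi'$.

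By marginalization, Lemma 3.1 and the Sobolev embedding,

$$\big\|\partial^\gamma\big(p_\psi(\cdot\mid y)-p_{\psi'}(\cdot\mid y)\big)\big\|_\infty=O(\Delta) \tag{5.1}$$

for blocks of length at most $L$ and every fixed $\gamma$. All blocks used below have length $O(m)$, and $L$ is chosen to accommodate them.

We shall twice use the following observation.

**(M)** Suppose that $G$ and $G^{-1}$ are bounded, and that $G\operatorname{diag}(u')G^{-1}=\operatorname{diag}(u)+O(\delta)$ for each of the three coordinates $u,u'$ of the regimes of the two models. Then $d=O(\delta)$.

Indeed, $|G(x,x')|\,|\eta_x-\eta'_{x'}|=O(\delta)$, and some term in the expansion of $\det G$ is bounded away from zero.

*Step 1. The spread tends to zero.*

Suppose it does not. Let $\mathcal Z$ be the set of limits of the regimes of both models. For $\zeta\in\mathcal Z$, let $J_\zeta$ be the diagonal indicator of the states with $\eta_x\to\zeta$. Let $\xi_1,\xi_2,\xi_3$ be the diagonal matrices formed by the coordinates of $\eta_x-\lim\eta_x$.

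In the limit, the matrices $AJ_\zeta$ have no nontrivial common invariant subspace. Such a subspace would be invariant under their sum $A$, hence spanned by eigenvectors of $A$, and also invariant under each $J_\zeta$. At least $m-1$ off-diagonal numbers $(J_\zeta)_{ij}$ would vanish. Some $J_\zeta$ is not scalar, so this contradicts G2. Consequently, products of at most $m-1$ matrices $AJ_\zeta$, applied to any nonzero row or column, span the whole space.

Fix $z_0$ such that the pairs $(\alpha z_0+b,v)$, for $(\alpha,b,v)\in\mathcal Z$, are distinct. Put $\omega=\nu K(y,z_0)$. Let $\delta$ be the largest value of $|\omega W\mathbf 1-\omega'W'\mathbf 1|$, where $W$ is either $AJ_{\zeta_1}\cdots AJ_{\zeta_{2m}}$ or such a product with one $\xi_r$ inserted after some $J_{\zeta_n}$, $n\ge2$. Summing over the last indices gives the bound $O(\delta)$ for shorter products.

Expand $p_\psi(z_0,z_1,\dots,z_{2m}\mid y)$ in powers of the $\xi_r$, for $z_1^{2m}\in[0,1]^{2m}$. The terms of degree at most one are combinations of the following fixed functions:

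- the Gaussian densities $\prod_ng_{\zeta_n}(z_{n-1},z_n)$;
- their derivatives in the mean and variance of the first factor;
- their derivatives in the three coordinates of $\zeta_n$, for $n\ge2$.

These functions are linearly independent. Indeed, distinct Gaussian densities are independent over the polynomials, and for each density the constant 1 and the listed scores are independent. By (5.1),

$$\delta\le C(\Delta+\mathrm{Rem}), \tag{5.2}$$

where $\mathrm{Rem}$ is the supremum on the cube of the difference between the two remainders of degree at least two. In particular $\delta\to0$.

Choose an $m\times m$ matrix $\mathsf U$ with rows of the form $\omega AW$, and an $m\times m$ matrix $\mathsf V$ with columns of the form $W\mathbf 1$, both invertible in the limit. Here each $W$ is a product of at most $m-1$ matrices $AJ_\zeta$. Using the same products for $\psi'$,

$$\mathsf U'M'\mathsf V'=\mathsf UM\mathsf V+O(\delta),\qquad M\in\{I,\ AJ_\zeta,\ AJ_\zeta\xi_r\}.$$

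In case (a) this is already a contradiction, since $\mathsf U'\mathsf V'$ has rank less than $m$.

In case (b), $G=\mathsf V\mathsf V'^{-1}$ and its inverse are bounded, and $\mathsf U'=\mathsf UG+O(\delta)$. It follows that $GM'G^{-1}=M+O(\delta)$, $\omega'G^{-1}=\omega+O(\delta)$ and $G\mathbf 1=\mathbf 1+O(\delta)$. Summing over $\zeta$ and inverting $A$ gives the first relation for $M=A,J_\zeta,\xi_r$ as well.

The remainder is a convergent series in $\omega,A,J_\zeta,\xi_r,\mathbf 1$, invariant under change of basis. All its terms have degree at least two in $\xi$, so its Lipschitz constant tends to zero with $\xi$. Hence $\mathrm{Rem}=o(1)\delta$. Now (5.2) and (M) give $d=O(\Delta)$, a contradiction. From now on $\varepsilon\to0$.

*Step 2. Observable matrices.*

Apply the change of variable $z\mapsto(z-b_1/(1-\alpha_1))/\sqrt{v_1}$ to both models. It distorts distances between regimes by bounded factors and gives $\eta_1=(\alpha,0,1)$. As coordinates of the regimes we use

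$$q_x=\alpha_x/v_x-\alpha,\qquad s_x=b_x/v_x,\qquad w_x=1-1/v_x.$$

The vectors $q,s,w$ vanish at state 1, and their joint norm is of exact order $\varepsilon$. Put

$$\tilde s=(\alpha+q)(1-w)^{-1}s,\qquad \tilde w=(\alpha+q)^2(1-w)^{-1}-\alpha^2. \tag{5.3}$$

Divide both $K$ and $K'$ by the scalar kernel $g_{\eta_1}$, keeping the same letters. With $B=K(0,0)$,

$$K(z,z')=B\exp\big(qzz'+sz'+wz'^2/2-\tilde sz-\tilde wz^2/2\big).$$

Define $N(z)=e^{sz+wz^2/2}\,B\,e^{-\tilde sz-\tilde wz^2/2}$ and $N_r=N^{(r)}(0)$. Then

$$K(0,z)K(z,0)=BN(z),\qquad \partial_z\partial_{z'}\big[K(0,z)K(z,z')K(z',0)\big]_{z=z'=0}=BN_1^2+B^2qB, \tag{5.4}$$

and

$$N_1=sB-B\tilde s,\qquad N_2=(w+s^2)B-2sB\tilde s+B(\tilde s^2-\tilde w). \tag{5.5}$$

Call $W$ *observable* if it is a noncommutative polynomial, of degree $O(m)$ and with bounded complex coefficients, in $B$, $BN_1,\dots,BN_4$ and $BN_1^2+B^2qB$. Its *companion* $W'$ is the same polynomial evaluated for $\psi'$. Put $\omega=\nu K(y,0)$. For a monomial $W$, (3.1) and (5.4) show that $\omega W\mathbf 1$ is a derivative at the origin of a block density divided by a product of kernels $g_{\eta_1}$. So (5.1) gives

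$$\omega W\mathbf 1-\omega'W'\mathbf 1=O(\Delta)\quad\text{for every observable }W. \tag{5.6}$$

Since $B-A\to0$, the eigenvalues of $B$ are simple and stay away from zero and from each other. From now on $\lambda_i,l_i,r_i$ and $M_{ij}$ refer to $B$, with eigenvectors chosen to converge. We use the same letters for the limits. By Cauchy's formula and the Cayley–Hamilton theorem, $B^{-1}$ and the projectors $\Pi_i=r_il_i$ are observable. Hence so are $q,N_1,\dots,N_4$. Also $\kappa:=\omega\Pi_0\mathbf 1\to1$.

In case (b), the law of the first two observations under each model is within $O(\varepsilon)$ of that of the one-state model with regime $\eta_1$, respectively $\eta'_1$. These bivariate Gaussian laws determine the regime in a Lipschitz way. So $d=O(\varepsilon+\Delta)$. As $\Delta=o(d^5)$, we obtain

$$d=O(\varepsilon),\qquad\Delta=o(\varepsilon^5)\qquad\text{in case (b)}. \tag{5.7}$$

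Thus $\varepsilon>0$ in both cases, and we may assume that $(q,s,w)/\varepsilon\to(q^*,s^*,w^*)\ne0$.

*Step 3. Closed walks.*

Consider the complete directed graph on $\{0,\dots,m-1\}$. In a walk, each step $i\to j$ carries a matrix $M\in\{q,N_1,\dots,N_4\}$ of our choice. The *weight* of the walk is the product of the numbers $M_{ij}$. We claim:

**(W)** Every vertex lies on a closed walk through 0 with at most four steps, whose weight has modulus $\gtrsim\varepsilon^4$.

For vertex 0 we take the empty walk. Call an edge $i\to j$, $i\ne j$, *strong* if $M_{ij}/\varepsilon$ has a nonzero limit for some $M\in\{q,N_1,N_2\}$. Call it *weak* otherwise.

If $q^*\ne0$, then $q^*$ is nonconstant, and by G2 at most $m-2$ edges are weak. If $q^*=0$, then

$$(N_1)_{ij}/\varepsilon\to(\lambda_j-\alpha\lambda_i)s^*_{ij},\qquad (N_2)_{ij}/\varepsilon\to(\lambda_j-\alpha^2\lambda_i)w^*_{ij}.$$

One of $s^*,w^*$ is nonconstant. By G1, the factor in front of it vanishes for at most one edge. Therefore *at most $m-1$ edges are weak, and at most $m-2$ unless the limiting slope is resonant.*

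Between two distinct vertices $i$ and $j$ there are $m-1$ edge-disjoint paths $i\to j$ and $i\to h\to j$. If every ordered pair is joined by a strong path of this kind, (W) holds.

Otherwise, take a pair $(i,j)$ that is not. There are then exactly $m-1$ weak edges, and each leaves $i$ or enters $j$. Suppose there are strong edges $i\to h$ and $h'\to j$. Then $i,h,h',j$ are distinct and $i\to h\to h'\to j\to i$ is a strong closed walk.

This proves (W) unless the weak edges form a *star*: all the edges leaving one vertex $k$, or all the edges entering it. In that case, two vertices other than $k$ lie on a strong cycle of length two. It remains to join $k$ to each $i\ne k$.

If some edge of the star has a weight $\gtrsim\varepsilon^2$ along a subsequence, we complete it to a closed walk through $k$ and $i$ by at most two strong edges. So we may assume that

$$\text{the entries of }q,N_1,\dots,N_4\text{ on the star are }o(\varepsilon^2). \tag{5.8}$$

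We show next that every entry of $N_3$ on the star is then of exact order $\varepsilon^3$. The walk $k\to i\to k$ then completes the proof of (W).

*Step 4. The star.*

By G2 and (5.8), $q=o(\varepsilon^2)$. The limiting slope is resonant, hence nonzero.

For an outgoing star, define an operator $T$ by $(l_k\circ f)B=\lambda_k\,l_k\circ Tf$, and put

$$f_j=l_j/l_k,\qquad(a,c,\tilde a,\tilde c)=(s,w,\tilde s,\tilde w),\qquad\beta=\alpha.$$

For an incoming star, define $T$ by $B(r_k\circ f)=\lambda_k\,r_k\circ Tf$, and put

$$f_j=r_j/r_k,\qquad(a,c,\tilde a,\tilde c)=-(\tilde s,\tilde w,s,w),\qquad\beta=1/\alpha.$$

In both cases $f_k=\mathbf 1$ and $Tf_j=\mu_jf_j$, with $\mu_j=\lambda_j/\lambda_k$. By (5.3),

$$\tilde a=\beta a+O(\varepsilon^2),\qquad\tilde c=\beta^2c+O(|c|^2)+o(\varepsilon^2).$$

The vectors $a,c$ vanish at state 1, and $(a,c)/\varepsilon\to(a^*,c^*)\ne0$. Consider

$$\Gamma(z)=T\big(e^{az+cz^2/2}\big)\circ e^{-\tilde az-\tilde cz^2/2}.$$

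Its coordinate along $f_j$ is $N(z)_{kj}/\lambda_k$ for an outgoing star, and $N(z)_{jk}/\lambda_k$ for an incoming one. Write $\Gamma_r=\Gamma^{(r)}(0)$, and let $\equiv$ denote equality modulo constant vectors. Then (5.8) gives $\Gamma_r\equiv o(\varepsilon^2)$ for $1\le r\le4$.

Put $V(f)=T(f^2)-(Tf)^2$. Differentiation gives

$$\begin{aligned}
\Gamma_1&=Ta-\tilde a,\\
\Gamma_2&=Tc-\tilde c+V(a)+\Gamma_1^2,\\
\Gamma_3&=\big[T(a^3)-3\,Ta\,T(a^2)+2(Ta)^3+3T(ac)-3\,Ta\,Tc\big]+3\Gamma_1\Gamma_2-2\Gamma_1^3,\\
\Gamma_4&=3V(c)+3(Tc-\tilde c)^2+O(\varepsilon^3).
\end{aligned}$$

Both $V$ and the square bracket are unchanged when constants are added to their arguments. In the limit, the first two lines give $(T-\beta)a^*\equiv0$ and $(T-\beta^2)c^*\equiv0$.

Suppose $c^*\ne0$. Then $c^*\equiv\gamma f_j$ for some $j\ne k$ and $\gamma\ne0$. The last line gives $V(c^*)=\gamma^2(T-\mu_j^2)f_j^2\equiv0$, contrary to G1 and G3.

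Hence $c^*=0$. So $a^*\equiv\gamma f_j$ for some $j\ne k$ and $\gamma\ne0$, and $\beta\to\mu_j$. The second line now reads

$$(T-\beta^2)c+V(a)\equiv o(|c|)+o(\varepsilon^2).$$

By G1, $T-\mu_j^2$ is invertible modulo constants. Moreover $V(a)/\varepsilon^2\to\gamma^2(T-\mu_j^2)f_j^2$. Therefore $c=O(\varepsilon^2)$ and

$$c/\varepsilon^2\equiv-\gamma^2f_j^2+o(1).$$

Now $\Gamma_1=O(\varepsilon)$ and $\Gamma_2=O(\varepsilon^2)$, and both are $\equiv o(\varepsilon^2)$. So $3\Gamma_1\Gamma_2-2\Gamma_1^3\equiv o(\varepsilon^3)$. Substituting in the square bracket,

$$\Gamma_3/\varepsilon^3\equiv-2\gamma^3(T-\mu_j^3)f_j^3+o(1).$$

By G1 and G3, the limit has a nonzero coordinate along every $f_i$ with $i\ne k$. This proves (W).

*Step 5. Conclusion in case (a).*

Start the walk through $k$ at 0 and cut it at $k$. With the first piece $0\to i_1\to\dots\to k$, carrying matrices $M^1,M^2,\dots$, associate

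$$U_k=\Pi_0M^1\Pi_{i_1}M^2\cdots\Pi_k .$$

With the second piece associate $V_k=\Pi_k\cdots\Pi_0$ in the same way. These matrices are observable.

Let $\mathsf U$ have rows $\omega U_k$ and let $\mathsf V$ have columns $V_k\mathbf 1$. Then $H=\mathsf U\mathsf V$ is diagonal, and its entries are $\kappa$ times the weights of the walks. Its smallest singular value is therefore $\gtrsim\varepsilon^4$. By (5.6), $H=\mathsf U'\mathsf V'+O(\Delta)$, and $\mathsf U'\mathsf V'$ has rank at most $m-1$. Hence $\Delta\gtrsim\varepsilon^4$, a contradiction.

*Step 6. Conclusion in case (b).*

Here the limiting slope is not resonant, so at most $m-2$ edges are weak. We may build $U_k$ and $V_k$ from strong paths with at most two steps. Let $P_k,Q_k$ be their weights, with $P_0=Q_0=1$. Put $\delta=\Delta/\varepsilon^4$, which tends to zero by (5.7).

We have $\|H^{-1}\|=O(\varepsilon^{-4})$ and $\mathsf UB\mathsf V=H\operatorname{diag}(\lambda_k)$. By (5.6),

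$$\mathsf V'^{-1}B'\mathsf V'=(\mathsf U'\mathsf V')^{-1}\mathsf U'B'\mathsf V'=\operatorname{diag}(\lambda_k)+O(\delta).$$

So $B'$ has simple eigenvalues $\lambda'_k=\lambda_k+o(1)$, and its dual eigenbases can be chosen bounded. Applying Cauchy's formula to $B\oplus B'$, we can choose the polynomials so that the companions of $\Pi_k$ and $B^{-1}$ are $\Pi'_k$ and $B'^{-1}$. The companions of $q,N_1,N_2$ are then $q',N'_1,N'_2$. From (5.6) we get $\kappa'=\kappa+O(\Delta)$ and

$$P'_iM'_{ij}Q'_j=P_iM_{ij}Q_j+O(\Delta),\qquad M\in\{I,B,q,N_1,N_2\}, \tag{5.9}$$

where primed entries are taken in the eigenbasis of $B'$.

By (5.7), $q',N'_1,N'_2$ are $O(\varepsilon)$. Since the paths are strong, $P'_k=O(|P_k|)$ and $Q'_k=O(|Q_k|)$. With $M=I$, (5.9) gives $P'_kQ'_k=P_kQ_k(1+O(\delta))$. So the ratios $h_k=P'_k/P_k$ and their inverses are bounded. Dividing (5.9) by $P_iQ_j$ yields $h_iM'_{ij}h_j^{-1}=M_{ij}+O(\delta)$. With $G=\sum_kh_kr_kl'_k$, this says

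$$GM'G^{-1}=M+O(\delta),\qquad M\in\{B,q,N_1,N_2\}.$$

Formulas (5.3) and (5.5) define a smooth map $(B,q,s,w)\mapsto(B,q,N_1,N_2)$ on quadruples of arbitrary complex matrices near $(\lim A,0,0,0)$. The map commutes with conjugation. Its differential at that point is block triangular. Two diagonal blocks are the identity, and the other two are

$$s\mapsto sA-\alpha As,\qquad w\mapsto wA-\alpha^2Aw.$$

Their eigenvalues $\lambda_j-\alpha\lambda_i$ and $\lambda_j-\alpha^2\lambda_i$ are nonzero, by nonresonance and $|\alpha|<1$. So the map has a Lipschitz local inverse, uniformly for $\alpha$ near its limit. Therefore $Gs'G^{-1}=s+O(\delta)$ and $Gw'G^{-1}=w+O(\delta)$.

By (M), $d=O(\Delta/\varepsilon^4)$. Together with $d=O(\varepsilon)$ this gives $d^5=O(\Delta)$, a contradiction. □

**Proof of Lemma 3.2.**

Put $\xi_n(x)=\log p_{\psi_t}(y_1^n,X_n=x)$ and $\gamma_n(x)=\log g_{\eta_x}(y_{n-1},y_n)$. Then

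$$\xi_n=\Phi(\xi_{n-1})+\gamma_n,\qquad\Phi(\xi)(x)=\log\sum_{x'}e^{\xi(x')}a_{x'x}.$$

The Jacobian of $\Phi$ is a stochastic matrix whose rows dominate $\min a_{xx'}$ times a common probability vector. It therefore contracts the oscillation seminorm by a fixed factor $\theta<1$. The higher derivatives of $\Phi$ are bounded, and vanish when one of their arguments is a constant vector.

Choose $\theta_1\in(\theta^{1/r},1)$, valid for both models, and put $Z_n=\sum_{j=0}^n\theta_1^{n-j}(1+y_j^2)$. We have $|\partial_t^k\gamma_n|\le CZ_n$ and $Z_{n-1}\le Z_n/\theta_1$. The chain rule and induction on $k$ and $n$ give

$$\operatorname{osc}(\partial_t^k\xi_n)\le C_kZ_n^k,\qquad1\le k\le r.$$

The log predictive density $\ell_n=\log p_{\psi_t}(y_n\mid y_1^{n-1})$ is a function of $\gamma_n$ and of $\xi_{n-1}$ modulo constants, with bounded derivatives of every positive order. So $|\partial_t^r\ell_n|\le CZ_n^r$, and likewise for $\ell'_n$. By hypothesis, $\ell_n-\ell'_n$ vanishes to order $r$ at $t=0$. Hence $|\ell_n-\ell'_n|\le C|t|^rZ_n^r$.

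Any two densities satisfy $\mathrm{KL}(f,f')\le\frac12\int(f+f')\log^2(f/f')$. The conditional divergence at step $n$ is therefore at most $Ct^{2r}Z_{n-1}^{2r}$. All moments of $Y_j$ are bounded uniformly in $j$, by S3. Taking expectations and summing proves the lemma. □

**Proof of Theorem 4.1.**

From $|Y_j|\le\rho|Y_{j-1}|+C(1+|e_j|)$ we get $\sum_{j\le n}Y_j^2\le C\sum_{j\le n}(1+e_j^2)$. So, for a suitable $D$, the event $\Omega_n=\{\sum_{j\le n}Y_j^2\le Dn\}$ has probability at least $1-e^{-n}$.

We discretize $\Psi_k$. Replace each of its $k+1$ probability vectors $a$ by the normalization of $(\lceil kna_x\rceil)_x$. No entry decreases by more than a factor $1+1/n$, and there are at most $(e(n+2))^k$ outcomes for each vector. Round the regimes to a grid of mesh $1/n$. On $\Omega_n$, this changes the log density along any hidden path by $O(1)$. We obtain $\mathcal N_k\subset\Psi_k$ with

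$$|\mathcal N_k|\le(Cn)^{k^2+4k},\qquad\sup_{\Psi_k}p_{\psi'}(Y_1^n)\le C\max_{\mathcal N_k}p_{\psi'}(Y_1^n)\ \text{ on }\Omega_n, \tag{5.10}$$

where $C$ depends only on $\Theta$.

Let $k>m$ and $n\ge C^2$. Markov's inequality for likelihood ratios gives

$$\mathbb P_\psi(\widehat m(n)=k,\Omega_n)\le Cn^{\frac32(k^2+4k)-3(k^3-(k-1)^3)}\le Cn^{-k}.$$

Summing over $k$ proves the first assertion.

For the second, cut the sample into blocks of length $L$ and put $\bar y^2=2DL$. Let $S$ be the number of complete blocks whose preceding observation lies in $[-\bar y,\bar y]$. On $\Omega_n$ we have $S\ge n/(2L)-1$.

Fix $\psi'\in\mathcal N_{m-1}$. Theorem 3.1(a) holds for arbitrary initial laws, so it applies to the filters. The conditional Hellinger affinity of each counted block is thus at most $e^{-\Delta^2/8}\le e^{-c\varepsilon(\psi)^8}$. That of any other block is at most 1. Successive conditioning gives

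$$\mathbb E_\psi\Big[\big(p_{\psi'}(Y_1^n)/p_\psi(Y_1^n)\big)^{1/2}e^{c\varepsilon(\psi)^8S}\Big]\le1 .$$

On $\Omega_n\cap\{\widehat m(n)<m\}$, nesting and (5.10) provide $\psi'\in\mathcal N_{m-1}$ with $p_{\psi'}/p_\psi\ge C^{-1}n^{-3m^3}$. Markov's inequality and a union bound finish the proof. □

**Proof of Theorem 4.2.**

*Upper bound.* Take $L$ suitable for all $m\le M$. We may assume $n>2L$. Let $P_n$ be the empirical law of the blocks $(Y_j,\dots,Y_{j+L})$, and let $\bar p_\psi$ refer to blocks of this length.

Couple the process started at $(x,y)$ with a stationary copy $\bar Y$, using the same noise. The hidden chains can be made to merge after a time with uniformly geometric tails, and afterwards $Y-\bar Y$ contracts by $\rho$ at each step. Hence $\mathbb E|Y_j-\bar Y_j|\le C(1+|y|)\theta^j$ for some $\theta<1$. By the Markov property, the characteristic function of $P_n$ at frequency $\xi$ has mean square error at most $C(1+|\xi|)/n$. Thus

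$$\mathbb E_\psi\|P_n-\bar p_\psi\|_*^2\le C/n. \tag{5.11}$$

Condition on the first coordinate of a stationary block, whose density we write $\bar p_\psi(y)$. By Lemma 3.1 and the triangle inequality,

$$C\|\bar p_\psi-\bar p_{\psi'}\|_*\ge\|\bar p_\psi-\bar p_{\psi'}\|_1\ge\frac12\int\bar p_\psi(y)\,\|\bar p_\psi(\cdot\mid y)-\bar p_{\psi'}(\cdot\mid y)\|_1\,dy. \tag{5.12}$$

The conditional densities have the form (3.1), and a fixed interval carries at least half of the mass of $\bar p_\psi(y)$. By Theorem 3.1(a), two members of $\mathcal P(\varepsilon)$ with different numbers of states are at $\|\cdot\|_*$-distance at least $c\varepsilon^4$.

Let $\widetilde\psi$ minimize $\|P_n-\bar p_{\psi'}\|_*$ over the compact set $\mathcal P(\varepsilon)$. Then $\|\bar p_{\widetilde\psi}-\bar p_\psi\|_*\le2\|P_n-\bar p_\psi\|_*$. So (5.11) gives the required bound for $\widetilde m=m(\widetilde\psi)$.

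*Lower bound.* Let the chain be stationary. Take a real left eigenvector $l$ of $A$ for $\lambda$, and put $u=l/\pi$ and $U_n=u(X_n)$. Then

$$\mathbb EU_n=0,\qquad\mathbb E[U_n\mid X_{n+1},X_{n+2},\dots]=\lambda U_{n+1}.$$

The number $\mathbb EU_n^3$ is the coordinate of $u^3$ along $\mathbf 1$ in the basis $(l_i/\pi)_i$. It is nonzero by G3, and we scale $u$ so that it equals 1.

Let $H_\mu$ be the density of $\mathcal N(\mu,1-\mu^2)$ with respect to $\mathcal N(0,1)$, and put $h(y)=y^3-3y$. For fixed $y$,

$$H_\mu(y)=1+\mu y-\tfrac13\mu^3h(y)+O(\mu^4). \tag{5.13}$$

The important feature is that there is no term in $\mu^2$.

Let $g$ be the kernel of the regime $(\lambda,0,1-\lambda^2)$. It is reversible for $\mathcal N(0,1)$ and maps $\mathcal N(\mu,1-\mu^2)$ to $\mathcal N(\lambda\mu,1-\lambda^2\mu^2)$. Consequently

$$g(y,y')\,H_\mu(y')/H_{\lambda\mu}(y)$$

is again a Gaussian autoregressive kernel. Its regime is

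$$\eta(\mu)=\frac{\big(\lambda(1-\mu^2),\ (1-\lambda^2)\mu,\ (1-\lambda^2)(1-\mu^2)\big)}{1-\lambda^2\mu^2}.$$

Let $\psi_t$ have matrix $A$ and regimes $\eta(tu_x)$. Its spread is of exact order $|t|$. After multiplying the observations by a fixed constant, which we suppress, its regimes lie in $\Theta$ for small $t$.

The ratio of $p_{\psi_t}(y_1^n)$ to $\prod_jg(y_{j-1},y_j)$ is

$$\mathbb E\Big[\frac{F_1\cdots F_{n-1}\,H_{tU_n}(y_n)}{H_{\lambda tU_1}(0)}\Big],\qquad F_j=\frac{H_{tU_j}(y_j)}{H_{\lambda tU_{j+1}}(y_j)}.$$

By (5.13), $H_{\lambda tU_1}(0)=1+O(t^4)$ and $F_j=1+O(t)$. Moreover,

$$\mathbb E[F_j\mid X_{j+1},X_{j+2},\dots]=1-\tfrac13t^3h(y_j)\big(\mathbb E[U_j^3\mid X_{j+1}]-\lambda^3U_{j+1}^3\big)+O(t^4).$$

Integrating out $X_1,X_2,\dots$ in this order, we find that the ratio equals

$$1-\frac{t^3}3\Big[(1-\lambda^3)\sum_{j<n}h(y_j)+h(y_n)\Big]+O(t^4).$$

Up to $O(t^4)$, this depends on the hidden chain only through $\lambda$.

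Carry out the same construction with $A'$ to get $\psi'_t$. Lemma 3.2 gives $\mathrm{KL}_n(\psi_t,\psi'_t)\le Cnt^8$. For $t$ a suitable multiple of $\varepsilon$, both models belong to $\mathcal P(\varepsilon)$. By the Bretagnolle–Huber inequality, the two error probabilities of any test between them sum to at least $\frac12e^{-\mathrm{KL}_n}$. This proves the lower bound. □

**Proof of Theorem 4.3.**

Let $\widetilde\psi$ minimize $\|P_n-\bar p_{\psi'}\|_*$ over $\mathcal C$. By (5.11), (5.12) and Theorem 3.1(b), $\mathbb E_\psi\,d(\widetilde\psi,\psi)^{10}\le C/n$. This gives the upper bound.

For the lower bound, let the interior point have matrix $A$ and common regime $(\alpha,b,v)$. We may take this regime interior to $\Theta$. Consider a stationary chain with regimes $(\alpha,b+tu_x,v)$. With $z_j=y_j-\alpha y_{j-1}-b$, its likelihood ratio to the model at $t=0$ is

$$\mathbb E\prod_{j\le n}\exp\Big\{\frac{t\,u(X_j)z_j}{v}-\frac{t^2u(X_j)^2}{2v}\Big\}. \tag{5.14}$$

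Its Taylor coefficients up to order $r$ depend only on the joint moments of $\{u(X_j)\}$ of order at most $r$. With $D=\operatorname{diag}(u)$, these moments are the numbers $\pi DA^{n_1}DA^{n_2}\cdots D\mathbf 1$ with $n_i\ge0$ and at most $r$ factors $D$.

Let $E$ index one real eigenvalue other than 1, or one conjugate pair. The equations $u_{0k}=u_{k0}=0$, $k\in E$, define a subspace closed under conjugation. By G4 it contains a real $u$ with distinct entries. For small $\delta>0$, put

$$D'=D+\delta\sum_{k\in E}r_kl_k .$$

This real matrix has simple real eigenvalues. So $D'=G^{-1}\operatorname{diag}(u')G$, with $G$ real and close to $I$. We scale the rows of $G$ so that $G\mathbf 1=\mathbf 1$. Then $A'=GAG^{-1}$ is a transition matrix close to $A$, with invariant law $\pi G^{-1}$. The moments for $(A',u')$ are obtained by replacing $D$ with $D'$ above.

In the eigenbasis of $A$, a moment of order $r$ is a sum over closed walks from 0 with $r$ steps. The matrices $D$ and $D'$ differ only on the loops $k\to k$ with $k\in E$. The edges $0\to k$ and $k\to0$ have weight zero, so a contributing walk that uses such a loop has at least five steps. Hence the moments agree up to order four.

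Lemma 3.2 now gives $\mathrm{KL}_n(\psi_t,\psi'_t)\le Cnt^{10}$ for the two models, which lie in $\mathcal C$ when $\delta$ and $t$ are small. Comparing the traces of $D$ and $D'$ gives $d(\psi_t,\psi'_t)\ge\delta t/m$. Take $t=cn^{-1/10}$ and apply the two-point testing bound used above. □

**Proof of Proposition 4.1.**

Gaussian quadrature provides $m-1$ points $u'_x$ with positive weights $\pi'_x$ whose moments agree with those of $\sum_x\pi_x\delta_{u_x}$ up to order $2m-3$. Put $A'=\theta I+(1-\theta)\mathbf 1\pi'$, and let $\psi'_t$ have initial law $\pi'$ and regimes $(\alpha,tu'_x,v)$.

At each step, both chains are redrawn from their invariant laws with probability $1-\theta$, and otherwise stay where they are. Conditioning on the redrawing times shows that the joint moments of $\{u(X_j)\}$ and $\{u'(X'_j)\}$ agree up to order $2m-3$. Apply (5.14) and Lemma 3.2 with $r=2m-2$. □
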